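\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathfrak m}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp thresholds for simultaneous and alternating policy iteration in a non-zero-sum mean-variance game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether two competing mean-variance agents should update their policies at the same time or in turn. We work in the Choquet-regularized game of Guo, Han, Wang and Yuen, with market price of risk $\theta$, correlation $\rho$ and competition level $\kappa\in(0,1)$. Alternating policy iteration converges globally if $\int\theta^2\dd t$ has a locally bounded exponential moment of order greater than $\rho^2$, which is twice Novikov's constant. For simultaneous iteration the threshold is $\rho^2(\sqrt2+\kappa)^2/(2(1-\kappa)^2)$. Both constants are optimal. In the Gaussian mean return model we find the exact critical horizon for each order. Beyond it, rounding an initial holding to whole units makes the iterates grow exponentially. Finally, we give model-free weights for which the average of the iterates converges to the Nash equilibrium as soon as the order of the moment exceeds Novikov's constant.
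\end{abstract}

\section{Introduction}

The criterion of Markowitz (1952) is time-inconsistent in a dynamic market, and a common response is to seek an equilibrium among the investor's successive selves. Basak and Chabakauri (2010) found this equilibrium in an incomplete market, and Bj\"ork et al.\ (2017) developed a general theory. In reinforcement learning, Wang et al.\ (2020) modelled exploration by randomized controls, and Han et al.\ (2023) proposed to reward it with Choquet regularizers. Guo et al.\ (2025) combined these ideas in a game between two agents, each of whom cares about the other's wealth.

Under time inconsistency a policy update need not be an improvement, so convergence of policy iteration requires its own argument. Dai et al.\ (2023) proved local convergence for a mean-variance problem in log-returns. Huang et al.\ (2026) proved global exponential convergence for a general finite-horizon problem with controlled drift and bounded coefficients. Cao and Wang (2026) gave an infinite-horizon Markov chain on which the iteration cycles. For the related Picard iteration of backward equations, Hutzenthaler et al.\ (2021) obtained a square-root factorial rate under a global Lipschitz condition. In the usual factor models the market price of risk is unbounded, and neither of these global convergence results applies.

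Guo et al.\ (2025, Theorem 3) treat one such model, the Gaussian one. They prove convergence at every horizon when the opponent is fixed and the initial policy is affine in the factor. Their Theorem 4 lets both agents move, but takes the hedging coefficients from the fixed-opponent problem. We study the iteration in which each agent evaluates the profile currently being played. The order of the updates then becomes a choice. Handwerker et al.\ (2026) compared the two orders locally in infinite-horizon linear-quadratic games, identifying them with the Jacobi and Gauss--Seidel methods. Here the comparison can be made globally and with exact constants. Relative to these works, we make three contributions.

\textbf{Firstly}, in the general one-factor market we find the optimal exponential moment condition for global convergence in each order (Theorem \ref{thm:general}). For alternating updates it does not depend on competition. For simultaneous updates its constant tends to infinity as competition intensifies.

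\textbf{Secondly}, in the Gaussian model we determine the horizon up to which the iteration converges from all initial policies of polynomial growth (Theorem \ref{thm:gauss}). Past that horizon, arbitrarily small real-analytic perturbations of the equilibrium diverge. For every horizon and every $\rho\ne0$, this happens to simultaneous learners who are competitive enough. We know of no earlier example in which exact policy iteration diverges for a finite-horizon time-inconsistent diffusion problem.

\textbf{Thirdly}, we show that an explicit weighted average of the divergent iterates recovers the equilibrium (Theorem \ref{thm:average}).

All three results come from treating the correlation as a complex variable. Each order of updating corresponds to a disc of complex correlations, and convergence is governed by analyticity on that disc.

Section \ref{sec:form} describes the game and the two iterations. Section \ref{sec:nash} introduces complex correlations and the equilibrium. Section \ref{sec:pi} proves the convergence and divergence results, and Section \ref{sec:alg} gives the averaging algorithm. Section \ref{sec:num} evaluates the thresholds in a calibrated market, and Section \ref{sec:con} concludes.

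\section{Formulation of problem}\label{sec:form}

\subsection{Exploratory wealth process and objective function}

We use the model of Guo et al.\ (2025). The discounted stock price $S$ and the factor $Y$ satisfy
\[
\frac{\dd S_t}{S_t}=b(t,Y_t)[\theta(t,Y_t)\dd t+\dd B_t],\qquad
\dd Y_t=m(t,Y_t)\dd t+v(t,Y_t)\dd W_t,
\]
where the Brownian motions $B$ and $W$ have correlation $\rho\in[-1,1]\setminus\{0\}$. The coefficients are smooth on $[0,T]\times I$ for an open interval $I$, and $b,v>0$. From every initial point $(t,y)$, the factor stays in $I$ on $[t,T]$ and $\E_{t,y}\int_t^Tb^{-2}\dd s<\infty$. We omit the argument $(s,Y_s)$ inside integrals.

Throughout, $J\subset I$ is a compact interval of positive length, and $\|\cdot\|_J$ is the supremum norm on $[0,T]\times J$. A function is \emph{locally bounded} if all these norms are finite. Holomorphy of function-valued maps refers to these norms. We assume that, for some $c>0$,
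\[
N_c(t,y):=\E_{t,y}\exp\Big(c\int_t^T\theta^2\dd s\Big)\quad\text{is locally bounded.}\tag{$\mathrm N_c$}
\]

Let $\{i,j\}=\{1,2\}$. Agent $i$ draws the amount invested from a distribution $\Pi_i(t,y)$ with mean $\mu_i$ and standard deviation $\sigma_i$. We call $\pi_i=b\mu_i$ the agent's \emph{exposure}. The exploratory wealth follows
\[
\dd X_i=\pi_i(\theta\,\dd t+\dd B)+b\sigma_i\,\dd\overline B_i,
\]
where $\overline B_1,\overline B_2$ are Brownian motions independent of each other and of $(B,W)$. With $\hat X_i=X_i-k_iX_j$, the objective is
\[
\E_t\Big[\hat X_i(T)+\int_t^T\lambda_i(s)\Phi_{h_i}(\Pi_i)\dd s\Big]-\frac{\gamma_i}2\mathrm{Var}_t[\hat X_i(T)],
\qquad \Phi_h(\Pi)=\int_{\mathbb R}h(\Pi([x,\infty)))\dd x .
\]
Here $k_i\in(0,1)$, $\gamma_i>0$, and $\lambda_i$ is positive and continuous. The function $h_i$ is continuous and concave, with $h_i(0)=h_i(1)=0$ and $0<\|h_i'\|_2<\infty$. The \emph{competition level} is $\kappa=\sqrt{k_1k_2}$.

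Exposures are taken from the space $\W$ of locally bounded Borel functions $f$ for which $\E_{t,y}(\int_t^Tf^2\dd s)^p$ is locally bounded for every $p\ge1$. This space contains every Borel $f$ with $|f|\le C(1+|\theta|)$.

\subsection{Two orders of updating}

For $f\in\W$, put
\[
Gf(t,y)=\E_{t,y}\int_t^T\theta f\,\dd s,\qquad Af=-v\,\partial_yGf .
\]
Lemma \ref{lem:eval} will show that $A$ maps $\W$ into itself. Evaluating the current profile gives Agent $i$ the expected relative gain $d_i=G(\pi_i-k_i\pi_j)$. The update maximizes the part of the extended HJB expression that depends on the action (Guo et al., 2025, equation (3.6)), namely
\[
\theta w-\frac{\gamma_i}2(w^2+b^2\sigma^2)-\gamma_i\rho vw\,\partial_yd_i+\lambda_i\Phi_{h_i}(\Pi),\qquad w=b\mu-k_i\pi_j,
\]
where $\Pi$ has mean $\mu$ and standard deviation $\sigma$. For given $(\mu,\sigma)$, the maximum of $\Phi_{h_i}$ is $\sigma\|h_i'\|_2$, attained by the quantile function $\mu+\sigma h_i'(1-p)/\|h_i'\|_2$ (Liu et al., 2020, Theorem 3.1). The updated policy therefore has quantile function
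\begin{equation}\label{eq:update}
\frac{\mathcal U_i(\pi_1,\pi_2)}{b}+\frac{\lambda_i}{\gamma_ib^2}h_i'(1-p),\qquad
\mathcal U_i(\pi_1,\pi_2)=k_i\pi_j+\frac{\theta}{\gamma_i}+\rho A(\pi_i-k_i\pi_j).
\end{equation}
The shape of the distribution is settled after one update, so only the exposures need to be followed.

\begin{definition}
A \emph{run} from $\pi^0\in\W^2$ is the sequence given by $\pi_1^{n+1}=\mathcal U_1(\pi_1^n,\pi_2^n)$ and
\[
\pi_2^{n+1}=\begin{cases}\mathcal U_2(\pi_1^{n},\pi_2^n)&\text{in the \emph{simultaneous} order},\\
\mathcal U_2(\pi_1^{n+1},\pi_2^n)&\text{in the \emph{alternating} order}.\end{cases}
\]
It \emph{converges geometrically} to $\pi^*$ if $\limsup_n\|\pi^n-\pi^*\|_J^{1/n}<1$ for every $J$. It \emph{diverges on $J$} if $\limsup_n\|\pi^n\|_J^{1/n}>1$.
\end{definition}

To treat both orders together, we set
\[
\nu=\kappa\ \text{ for the simultaneous order},\qquad \nu=0\ \text{ for the alternating order}.
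\]

\section{Time-consistent Nash equilibrium}\label{sec:nash}

\subsection{Policy evaluation with a complex correlation}

For $z\in\mathbb C$, let
\[
L_z=\partial_t+\tfrac12v^2\partial_y^2+(m-zv\theta)\partial_y .
\]
We use two standard facts (Ladyzhenskaya et al., 1968, Chapters IV and VII; Krylov, 1980, Chapter 2). In both, $g$ is locally bounded and Borel.
\begin{itemize}
\item[(P1)] If $\E_{t,y}\int_t^T|g|\dd s$ is locally bounded, then $u=\E_{t,y}\int_t^Tg\,\dd s$ is continuous and solves $L_0u=-g$ in distributions.
\item[(P2)] Let $u$ be continuous, with $u(T,\cdot)=0$ and $L_zu=-g$ in distributions. Then $u\in W^{1,2}_{p,\mathrm{loc}}$ for all $p<\infty$, It\^o's formula applies to $u$, and $\partial_yu$ is continuous. If $J\subset\operatorname{int}J'$, then $\|\partial_yu\|_J\le C(\|u\|_{J'}+\|g\|_{J'})$, with $C$ locally bounded in $z$.
\end{itemize}
In (P2), a complex $z$ couples $\re u$ and $\im u$ only through first-order terms.

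\begin{lemma}\label{lem:eval}
If $f\in\W$, then $Af\in\W$ and $\int_t^T\theta f\,\dd s=Gf(t,y)-\int_t^TAf\,\dd W$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, all moments of $\int_t^T|\theta f|\dd s$ are locally bounded. The identity and the continuity of $Af$ follow from (P1) and (P2). By the Markov property, $Gf(t,y)-\int_t^{\cdot}Af\,\dd W$ is the martingale closed by $\int_t^T\theta f\,\dd s$. The Doob and Burkholder--Davis--Gundy (BDG) inequalities now give $Af\in\W$.
\end{proof}

Write $M_s=\int_t^s\theta\,\dd W$ and $Z^z=\exp(-zM-\frac12z^2\langle M\rangle)$, and define
\[
F_zf(t,y)=\E_{t,y}\Big[Z_T^z\int_t^T\theta f\,\dd s\Big],\qquad H(z)f=-v\,\partial_yF_zf .
\]
Let $\Omega_R$ be the open square $\{z:|\re z|+|\im z|<R\}$. The next proof uses the classical expansion of $Z^z$ in iterated integrals, whose $L^p$ convergence was studied by Carlen and Kr\'ee (1991).

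\begin{proposition}\label{prop:holo}
Assume $(\mathrm N_c)$, and let $R=\sqrt{2c}$ and $f\in\W$. Then $F_zf$ and $H(z)f$ are holomorphic on $\Omega_R$, and $L_zF_zf=-\theta f$. Near $z=0$,
\begin{equation}\label{eq:neumann}
H(z)f=\sum_{n\ge0}z^nA^{n+1}f .
\end{equation}
\end{proposition}

\begin{proof}
Let $z=z_1+\ii z_2$ range over a compact subset of $\Omega_R$. Since $|z_2|<R-|z_1|$, there is $p>1$ with $p(2R|z_1|-z_1^2+z_2^2)\le R^2$ on this set. Then $\alpha=p|z_1|/R<1$, and
\[
|Z^z_T|^p=(Z_T^{R\sgn z_1})^{\alpha}\exp\Big(\frac p2(R|z_1|-z_1^2+z_2^2)\langle M\rangle_T\Big)
\le(Z_T^{R\sgn z_1})^{\alpha}\big(e^{c\langle M\rangle_T}\big)^{1-\alpha}.
\]
A positive local martingale is a supermartingale, so H\"older's inequality gives
\begin{equation}\label{eq:Lp}
\E_{t,y}|Z_T^z|^p\le N_c(t,y).
\end{equation}
Hence $F_zf(t,y)$ is locally bounded in $(z,t,y)$. It is holomorphic in $z$ pointwise by Morera's theorem, and in each norm $\|\cdot\|_J$ by Cauchy's estimates.

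Write $Z^z=\sum_nz^nI_n$, so that $I_0=1$ and $\dd I_n=-I_{n-1}\theta\,\dd W$. Each $I_n$ is a polynomial in $M$ and $\langle M\rangle$, and is thus a martingale with all moments. For $n\ge1$, Lemma \ref{lem:eval} gives
\[
\E\Big[I_n(T)\int_t^T\theta f\,\dd s\Big]=\E\int_t^TI_{n-1}\,\theta Af\,\dd s=\E\Big[I_{n-1}(T)\int_t^T\theta Af\,\dd s\Big].
\]
By induction, $F_zf=\sum_nz^nGA^nf$ near $0$. For such $z$, the function $F_zf$ is therefore continuous, vanishes at $T$, and solves $L_zF_zf=-\theta f$ in distributions. These properties extend to $\Omega_R$ by the identity theorem. By (P2), $\partial_yF_zf$ is continuous in $(t,y)$ and locally bounded in $(z,t,y)$. Since it is holomorphic as a distribution, it is holomorphic in each $\|\cdot\|_J$. Differentiating the series gives \eqref{eq:neumann}.
\end{proof}

\subsection{The equilibrium profile}

\begin{proposition}\label{prop:eq}
Assume $(\mathrm N_c)$ with $c>\rho^2/2$. Put $d=F_\rho\theta$ and $w^*=\theta-\rho v\,\partial_yd$. Then $w^*\in\W$, and
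\begin{equation}\label{eq:star}
\pi_i^*=\frac1{1-\kappa^2}\Big(\frac1{\gamma_i}+\frac{k_i}{\gamma_j}\Big)w^*
\end{equation}
satisfies $\mathcal U_i(\pi^*)=\pi_i^*$ for $i=1,2$.
\end{proposition}

\begin{proof}
By Novikov's criterion, $\dd\mathbb Q=Z_T^\rho\dd\mathbb P$ is a probability, and $M+\rho\langle M\rangle$ is a local $\mathbb Q$-martingale. Let $\delta=c-\rho^2/2$. If $\tau$ is a stopping time with $\langle M\rangle_\tau$ bounded, Jensen's inequality gives
\[
N_c\ge\E^{\mathbb Q}\exp\big(\rho(M_\tau+\rho\langle M\rangle_\tau)+\delta\langle M\rangle_\tau\big)\ge\exp\big(\delta\,\E^{\mathbb Q}\langle M\rangle_\tau\big).
\]
Thus $1\le e^{\delta d}\le N_c$. Put $d_s=d(s,Y_s)$ and $\bar d=\sup_sd_s$. Since $e^{\delta d_s}\le\E[e^{c\langle M\rangle_T}\mid\mathcal F_s]$, Doob's inequality gives $\mathbb P(\bar d>x)\le N_c(t,y)e^{-\delta x}$.

Let $\Lambda=v\,\partial_yd$. The process $d_s$ has drift $\rho\theta\Lambda-\theta^2=-\theta w^*$ and volatility $\Lambda$. It\^o's formula for $d_s^2$ yields, for every stopping time $\tau\le T$,
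\[
\frac12\int_t^\tau\Lambda^2\dd s\le\bar d^{\,2}+2(\bar d+\bar d^{\,2})\langle M\rangle_T+2\Big|\int_t^\tau d_s\Lambda\,\dd W\Big| .
\]
After localization, the BDG and Young inequalities bound every moment of $\int_t^T\Lambda^2\dd s$ by moments of $\bar d$ and $\langle M\rangle_T$. Hence $w^*\in\W$. Taking expectations in the equation for $d_s$ gives $d=Gw^*$, so $w^*=\theta+\rho Aw^*$. Since $\pi_i^*-k_i\pi_j^*=w^*/\gamma_i$, the claim follows.
\end{proof}

The function $d/\gamma_i$ solves equation (3.14) of Guo et al.\ (2025). Thus \eqref{eq:star}, with the exploration term in \eqref{eq:update}, is the Nash equilibrium of their Theorem 2. The representation of $d$ under $\mathbb Q$ is due to Basak and Chabakauri (2010).

\section{Policy iteration}\label{sec:pi}

\subsection{The disc of correlations}

Define
\[
\varphi(q)=\rho\,\frac{(1+\kappa)q}{1+\kappa q}\quad\text{(simultaneous)},\qquad
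\varphi(q)=\rho\,q\,\frac{q-\kappa}{1-\kappa q}\quad\text{(alternating)}.
\]
The first is a M\"obius map, and the second is $\rho$ times a Blaschke product. In both cases $\varphi(0)=0$, and $\varphi$ maps the closed unit disc onto
\[
D_\nu=\Big\{z\in\mathbb C:\ \Big|z+\frac{\nu\rho}{1-\nu}\Big|\le\frac{|\rho|}{1-\nu}\Big\}.
\]
It maps the open unit disc $\mathbb D$ onto $\operatorname{int}D_\nu$. The first map has no critical points. Those of the second solve $\kappa q^2-2q+\kappa=0$, so its critical values are real.

\begin{lemma}\label{lem:gen}
Fix $J$. Let $\eps^n$ be the difference of two runs in the same order, and let $E(q)=\sum_nq^n\eps^n$.
\begin{itemize}
\item[(i)] If $H(z)\eps_1^0$ and $H(z)\eps^0_2$ extend holomorphically to a neighbourhood of $D_\nu$, then $\limsup_n\|\eps^n\|_J^{1/n}<1$.
\item[(ii)] If they extend holomorphically to a neighbourhood of $[-|\rho|,|\rho|]$, then $E$ extends holomorphically to a neighbourhood of $[0,1]$.
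\item[(iii)] If $\eps^0=(f,0)$ and $\limsup_n\|\eps^n\|_J^{1/n}\le1$, then $q\mapsto H(\varphi(q))f$ extends holomorphically from a neighbourhood of $0$ to $\mathbb D$.
\end{itemize}
\end{lemma}

\begin{proof}
We compute with formal power series in $q$. The resulting series converge near $0$ by \eqref{eq:neumann}.

In the simultaneous order, put $\eps_\pm^n=\sqrt{k_2}\,\eps_1^n\pm\sqrt{k_1}\,\eps_2^n$. By \eqref{eq:update},
\begin{equation}\label{eq:relax}
\eps_\pm^{n+1}=\pm\kappa\,\eps_\pm^n+(1\mp\kappa)\rho A\eps_\pm^n .
\end{equation}
Therefore
\[
\sum_nq^n\eps_\pm^n=\frac{\eps^0_\pm+\varphi_\pm H(\varphi_\pm)\eps_\pm^0}{1\mp\kappa q},\qquad
\varphi_\pm(q)=\rho\,\frac{(1\mp\kappa)q}{1\mp\kappa q}.
\]
Here $\varphi_-=\varphi$, while $\varphi_+$ maps the closed unit disc into $D_0\subset D_\kappa$. Both maps send $[0,1]$ into $[-|\rho|,|\rho|]$. This proves (i) and (ii). For (iii), solve the identity with the lower sign for $H(\varphi)f$, noting that $\varphi$ vanishes only at $0$.

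In the alternating order, we interleave the agents, as in the classical analysis of the Gauss--Seidel method (Young, 1971). Put $e_{2n-1}=\sqrt{k_2}\,\eps_1^n$ and $e_{2n}=\sqrt{k_1}\,\eps_2^n$. Then
\[
e_{l+1}=\kappa e_l+\rho A(e_{l-1}-\kappa e_l),\qquad l\ge0 .
\]
With $P=\sum_{l\ge0}q^le_l$ and $U=e_{-1}+(q-\kappa)P$, this reads $(1-\kappa q)P=e_0+\rho qAU$. Eliminating $P$ gives $(1-\varphi A)U=e_{-1}+\frac{q-\kappa}{1-\kappa q}e_0$. Hence
\[
(1-\kappa q)P(q)=e_0+\rho q\,H(\varphi(q))e_{-1}+\varphi(q)H(\varphi(q))e_0 .
\]
This proves (i), and also (iii), where $e_0=0$. In (ii), $P$ is holomorphic near $[-1,1]$, because $\varphi$ maps this interval into $[-|\rho|,|\rho|]$. The even and odd parts of $P$ are $\sqrt{k_1}E_2(q^2)$ and $\sqrt{k_2}(E_1(q^2)-\eps_1^0)/q$, which gives the claim.
\end{proof}

Equation \eqref{eq:relax} shows how competition acts. When both agents correct the gap between their positions at once, that gap is over-corrected by the factor $1+\kappa$. This enlarges the disc from $D_0$ to $D_\kappa$.

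\subsection{The general case}

\begin{theorem}\label{thm:general}
Let
\[
c_\nu=\frac{\rho^2}{2}\Big(\frac{\sqrt2+\nu}{1-\nu}\Big)^2,\qquad\text{so that }c_0=\rho^2 .
\]
\begin{itemize}
\item[(i)] If $(\mathrm N_c)$ holds with $c>c_\nu$, then every run converges geometrically to $\pi^*$.
\item[(ii)] For every $T>0$ and $c\in(\rho^2/2,c_\nu)$, there are a market satisfying $(\mathrm N_c)$ and an interval $J$ with the following property. For each $\pi^0\in\W^2$, the run from $\pi^0+(\alpha\theta,0)$ diverges on $J$ for all real $\alpha$ with at most one exception.
\end{itemize}
\end{theorem}

In particular, in (ii) the run from $\pi^*+(\alpha\theta,0)$ diverges for every $\alpha\neq0$.

\begin{proof}
(i) The maximum of $|\re z|+|\im z|$ over $D_\nu$ is $|\rho|(\nu+\sqrt2)/(1-\nu)=\sqrt{2c_\nu}$. Hence $D_\nu\subset\Omega_{\sqrt{2c}}$. Apply Proposition \ref{prop:holo} and Lemma \ref{lem:gen}(i) to $\eps^n=\pi^n-\pi^*$.

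(ii) We construct a market in which $H(z)\theta$ has a branch point inside $D_\nu$.

\emph{Step 1: the market.} Choose $R>0$ with $2c<R^2<2c_\nu$. The open disc $\operatorname{int}D_\nu$ contains $0$ and points outside $\overline\Omega_R$. It therefore contains a point $z_0\in\partial\Omega_R$ lying on neither axis. Let $\varsigma=\sgn\re z_0$ and $\zeta(z)=R-\varsigma z$. The real and imaginary parts of $\zeta(z_0)$ have the same nonzero modulus, so $\zeta(z_0)^2=2\ii\omega$ for a real $\omega\ne0$. For $z$ near $0$, put
\[
r(z)=-\zeta(z)+\sqrt{\zeta(z)^2-2\ii\omega},
\]
with the principal root. Note that $\re r(0)>0$.

Let $\beta\in(0,1)$ solve $(1-\beta^2)/(2\beta)=R$. Choose a smooth $\hat v>0$ on $(0,\infty)$ that equals $\beta u$ on $(0,1]$, is at most $\beta u$ everywhere, and is constant on $[2,\infty)$. Let $\mathcal G=\frac12\hat v^2\partial_u^2+\frac12u\partial_u$. In the variable $x=\beta^{-1}\log u$, we have $\hat v\partial_u=\partial_x$ and $\mathcal G=\frac12\partial_x^2+R\partial_x$ for $u\le1$.

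Choose a smooth $g_0(u)$ that equals $e^{r(0)x}$ for $u\le5/8$ and vanishes for $u\ge3/4$. It is bounded, and $g_1=-(\mathcal G+\ii\omega)g_0$ is supported in $[5/8,3/4]$. Choose a smooth $\chi$ with $\chi=1$ on $(0,1/2]$, $0<\chi<1$ on $(1/2,1)$, and $\chi=0$ on $[1,\infty)$. For a small $\delta>0$, the function
\[
\vartheta(s,u)=\varsigma\big(\chi(u)^2+2\delta\re(e^{\ii\omega s}g_1(u))\big)^{1/2}
\]
is smooth and periodic in $s$. It satisfies $|\vartheta|\le\mathbf 1_{\{u\le1\}}$ and $|g_1|\le C\vartheta^2$. Take $I=(0,\infty)$, $b=1$, $m=0$, and
\[
v(t,y)=\hat v(u),\qquad\theta(t,y)=\frac{\vartheta(s,u)}{\sqrt{T-t}},\qquad\text{where } s=-\log(T-t),\quad u=\frac y{\sqrt{T-t}} .
\]
Near each point of $\{T\}\times I$, $v$ is constant and $\theta=0$. The coefficients are thus smooth on $[0,T]\times I$.

\emph{Step 2: the assumptions hold.} In the clock $s$, the process $U=Y/\sqrt{T-t}$ is a positive time-homogeneous diffusion with generator $\mathcal G$. If $\widetilde W$ is its driving Brownian motion, then $M=\int\vartheta(s,U_s)\dd\widetilde W_s$.

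With $p=R/\beta$, the bound $\hat v\le\beta u$ gives $\mathcal Gu^{-p}\le-\frac12R^2u^{-p}$. So $e^{R^2s/2}U_s^{-p}$ is a supermartingale, and $U_s\to\infty$ almost surely. Since $Y$ is a martingale with bounded volatility, Chebyshev's inequality at the first time that $U\ge n$ gives $\mathbb P(Y_T=0)\le\|\hat v\|_\infty^2/n^2$. Thus $Y_T\in I$ almost surely.

Let $V=1+C_0u^{-p}$ with $C_0=c/(R^2/2-c)$. Then
\[
\mathcal GV+c\vartheta^2V\le c(1-u^{-p})\mathbf 1_{\{u\le1\}}\le0 .
\]
Hence $e^{c\langle M\rangle}V(U)$ is a supermartingale, and
\begin{equation}\label{eq:Nbound}
N_c\le1+C_0u^{-p}=1+C_0e^{-Rx}.
\end{equation}
This proves $(\mathrm N_c)$.

\emph{Step 3: one Fourier coefficient.} For $z$ near $0$, regard $F=F_z\theta$ as a function of $(s,x)$. It has period $2\pi/|\omega|$ in $s$. Let $\widehat F(z,x)$ be the average of $e^{-\ii\omega s}F$ over one period. In the region $u<1/2$, the equation for $F$ and the resulting equation for $\widehat F$ are
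\[
\partial_sF+\tfrac12\partial_x^2F+\zeta\partial_xF=-1,\qquad
\tfrac12\partial_x^2\widehat F+\zeta\partial_x\widehat F+\ii\omega\widehat F=0 .
\]
The characteristic roots are $r(z)$ and $-2\zeta(z)-r(z)$, and the second has real part less than $-R$. By \eqref{eq:Lp} and \eqref{eq:Nbound}, $|F|\le CN_c\le C'(1+e^{-Rx})$. Letting $x\to-\infty$ excludes the second root, so $\widehat F(z,x)=K(z)e^{r(z)x}$ for $u<1/2$.

It\^o's formula for $e^{\ii\omega s}g_0(U_s)$ and the fact that $U_s\to\infty$ show that
\[
F_0\theta=\E\int_s^\infty\chi(U_{s'})^2\dd s'+2\delta\re(e^{\ii\omega s}g_0(u)).
\]
The first term does not depend on $s$. Hence $K(0)=\delta\ne0$. Since $\partial_xF=-\sqrt{T-t}\,H(z)\theta$, the same Fourier coefficient of the latter function is
\[
g(z,x)=K(z)r(z)e^{r(z)x}.
\]

\emph{Step 4: divergence.} Fix a test function $\phi(x)$ supported in $\{u<1/2\}$ with $\int g(0,x)\phi(x)\dd x\ne0$. Choose $J$ so that $[0,T]\times J$ contains all points with $s$ in one fixed period and $x\in\operatorname{supp}\phi$. Near $z=0$,
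\[
r(z)=-\int g(z,x)\phi'(x)\dd x\Big/\int g(z,x)\phi(x)\dd x .
\]
Suppose that two values of $\alpha$ give runs that do not diverge on $J$. By Lemma \ref{lem:gen}(iii), $H(\varphi(q))\theta$ extends holomorphically to $\mathbb D$, so $r(\varphi(q))$ extends meromorphically. Then $\zeta(\varphi(q))^2-2\ii\omega$ is the square of a meromorphic function on $\mathbb D$. However, it has a simple zero at any $q_0\in\mathbb D$ with $\varphi(q_0)=z_0$, because $\zeta(z_0)\ne0$ and the non-real point $z_0$ is not a critical value of $\varphi$. This is a contradiction.
\end{proof}

\begin{remark}
Against a fixed opponent, the error satisfies $\eps^{n+1}=\rho A\eps^n$. Our proofs then apply with $\varphi(q)=\rho q$ and the disc $D_0$. Agents who take turns therefore face the same thresholds as a lone learner. The lone learner's iteration is a Picard iteration for a linear backward equation. Its mean-square convergence for $c>\rho^2$ can also be obtained from weighted norms of the kind used by El Karoui and Huang (1997). Applied to \eqref{eq:relax}, that contraction estimate requires $c>\rho^2(1+\kappa)^2/(1-\kappa)^2$, which exceeds $c_\kappa$.
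\end{remark}

\subsection{The Gaussian mean return model}

Let $I=\mathbb R$, $\theta=y$ and $m=\iota(\overline Y-y)$, where $b,v,\iota,\overline Y$ are positive constants. Since $Y$ is Gaussian, $(\mathrm N_c)$ holds for small $c$. Let $\mathcal P\subset\W$ be the Borel functions of polynomial growth in $y$, uniformly in $t$. We call an exposure \emph{affine} if it is affine in $y$ with bounded Borel coefficients. For $a=\iota+vz$, put
\[
\mm_\tau(z,y)=e^{-a\tau}y+\iota\overline Y\int_0^\tau e^{-as}\dd s,\qquad
\Sigma_\tau(z)=v^2\int_0^\tau e^{-2as}\dd s .
\]
For real $z$, these are the mean and variance of the diffusion associated with $L_z$.

The function $d=\int_0^{T-t}(\mm_\tau(\rho,y)^2+\Sigma_\tau(\rho))\dd\tau$ is quadratic in $y$ and solves $L_\rho d=-y^2$. It\^o's formula gives $d=Gw^*$ for $w^*=y-\rho v\,\partial_yd$. So \eqref{eq:star} is an affine fixed point for every $T$. It is the equilibrium in Proposition 2 of Guo et al.\ (2025).

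Define the \emph{critical horizon}
\[
T_\nu^*=\inf\{\tau>0:\ \re\Sigma_\tau(z)\le0\text{ for some }z\in D_\nu\}.
\]
It is positive, because $\Sigma_\tau/\tau\to v^2$ uniformly on $D_\nu$ as $\tau\to0$. Let $x_*\approx0.2744$ be the root of $x=e^{-3\pi x/2}$, and set
\[
\eta=\sqrt{1+x_*^2}\approx1.0370,\qquad \Delta_\nu=(1-\nu)\iota-(\eta|\rho|+\nu\rho)v .
\]

\begin{lemma}\label{lem:horizon}
If $\Delta_\nu>0$, then $T^*_\nu=\infty$. If $\Delta_\nu<0$, then $T^*_\nu<\infty$, and for each $T>T_\nu^*$ there are $\tau_0\in(0,T)$ and $z_0\in\operatorname{int}D_\nu$ with $\re\Sigma_{\tau_0}(z_0)<0$.
\end{lemma}

\begin{proof}
Write $a=a_1+\ii a_2$. If $a_2=0$, then $\Sigma_\tau>0$. By symmetry, let $a_2>0$, and put $x=a_1/a_2$ and $\tau_a=3\pi/(4a_2)$. The function $\re\Sigma_\tau=v^2\int_0^\tau e^{-2a_1s}\cos(2a_2s)\dd s$ increases on $[0,\tau_a/3]$ and strictly decreases on $[\tau_a/3,\tau_a]$. Moreover,
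\begin{equation}\label{eq:firstmin}
\re\Sigma_{\tau_a}=\frac{v^2a_2}{2|a|^2}\big(x-e^{-3\pi x/2}\big).
\end{equation}
When $a_1\ge0$, later local minima are no lower. Hence $\re\Sigma_\tau>0$ for all $\tau>0$ exactly when $x>x_*$.

The disc $\iota+vD_\nu$ lies in the sector $\{a_1>x_*|a_2|\}$ exactly when its centre exceeds $\eta$ times its radius, that is, when $\Delta_\nu>0$. If $\Delta_\nu<0$, it contains a point with $a_2>0$ and $x<x_*$, so $T^*_\nu<\infty$.

In that case, by compactness, $T^*_\nu$ is the first positive zero of $\re\Sigma_\tau$ for some $a$ in the disc, with $a_2>0$ and $x\le x_*$. If $x<x_*$, then $\re\Sigma_\tau$ is negative just after $T_\nu^*$. If $x=x_*$, then $T_\nu^*=\tau_a$. By convexity, the disc then contains points arbitrarily near $a$ with $x<x_*$, and we use \eqref{eq:firstmin} at one of them. In either case, continuity lets us move the point into the interior.
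\end{proof}

\begin{theorem}\label{thm:gauss}
In the Gaussian mean return model, the following statements hold.
\begin{itemize}
\item[(i)] For every $T$, every run from an affine profile converges geometrically to $\pi^*$.
\item[(ii)] If $T<T_\nu^*$, every run from $\mathcal P^2$ converges geometrically to $\pi^*$. This covers all $T$ when $\Delta_\nu>0$.
\item[(iii)] Suppose that $\Delta_\nu<0$ and $T>T_\nu^*$. Let $\pi^0$ be affine. Let $\psi(y)$ be a bounded, periodic Borel function that is not almost everywhere equal to an entire function. Then the run from $\pi^0+(\psi,0)$ diverges on every $J$.
\end{itemize}
\end{theorem}

\begin{proof}
For $f\in\mathcal P$ and small real $z$, Girsanov's theorem gives
\begin{equation}\label{eq:kernel}
H(z)f(t,y)=-v\int_0^{T-t}\!\!\int_{\mathbb R}\partial_yp_\tau^z(y,x)\,xf(t+\tau,x)\,\dd x\,\dd\tau,\qquad
p_\tau^z=\frac{e^{-(x-\mm_\tau)^2/(2\Sigma_\tau)}}{\sqrt{2\pi\Sigma_\tau}} .
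\end{equation}

(i) If $f=\alpha_0(t)+\alpha_1(t)y$, the inner integral is $e^{-a\tau}[\alpha_0(t+\tau)+2\alpha_1(t+\tau)\mm_\tau]$. So $H(z)f$ is entire, and Lemma \ref{lem:gen}(i) applies to $\pi^n-\pi^*$.

(ii) By compactness, there are a neighbourhood of $D_\nu$ and constants $\delta,C>0$ such that
\[
\delta\tau\le\re\Sigma_\tau\le|\Sigma_\tau|\le C\tau,\qquad|\mm_\tau-y|\le C\tau,
\]
for $z$ in that neighbourhood, $\tau\le T$ and $y\in J$. It follows that $|\partial_yp_\tau^z|\le C'\tau^{-1}e^{-(x-y)^2/(C'\tau)}$. The inner integral in \eqref{eq:kernel} is then $O(\tau^{-1/2})$, uniformly in $(z,t,y)$. Thus \eqref{eq:kernel} extends $H(z)f$ holomorphically to that neighbourhood, and Lemma \ref{lem:gen}(i) applies.

(iii) Take $\tau_0$ and $z_0$ from Lemma \ref{lem:horizon}. Suppose that the run does not diverge on some $J$, and write $\tau=T-t$. By (i) and Lemma \ref{lem:gen}(iii),
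\begin{equation}\label{eq:Un}
H(\varphi(q))\psi=\sum_nq^nU_n(\tau,y),\qquad\limsup_n\|U_n\|_J^{1/n}\le1 .
\end{equation}
Let $\psi$ have period $\ell$ and Fourier coefficients $\hat\psi_k$, and put $\xi_k=2\pi k/\ell$. For $w\in\mathbb C$ and $\re\Sigma>0$, define
\[
\Psi(w,\Sigma)=\sum_k\hat\psi_ke^{\ii\xi_kw-\xi_k^2\Sigma/2},\qquad\Gamma=w\Psi+\Sigma\,\partial_w\Psi .
\]
For real arguments, $\Gamma$ is the integral of $x\psi(x)$ against the normal law with mean $w$ and variance $\Sigma$. By \eqref{eq:kernel}, there is $r_0\in(0,1)$ such that, for $|q|\le r_0$ and $z=\varphi(q)$,
\begin{equation}\label{eq:V}
\partial_\tau H(\varphi(q))\psi=-ve^{-a\tau}\,\partial_w\Gamma(\mm_\tau(z,y),\Sigma_\tau(z)),\qquad\tau\in[\tau_0/2,\tau_0].
\end{equation}
The right side is holomorphic in $q$, smooth in $\tau$ and entire in $y$. Cauchy's estimates give $|\partial_\tau^kU_n|\le C_kr_0^{-n}$ on $[\tau_0/2,\tau_0]\times J$. They also show that $V_n(y)=\partial_\tau U_n(\tau_0,y)$ is entire, with $|V_n|\le C_Lr_0^{-n}$ on $\{|y|\le L\}$ for every $L$.

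We improve this bound in two steps. First apply the interpolation inequality
\[
\|u'\|_\infty\le C_k\big(\|u\|_\infty+\|u\|_\infty^{1-1/k}\|u^{(k)}\|_\infty^{1/k}\big)
\]
in the variable $\tau$, and let $k\to\infty$. With \eqref{eq:Un}, this gives $\limsup_n\sup_J|V_n|^{1/n}\le1$. Next, let $\omega_L(y)$ be the harmonic measure of the circle $|y|=L$ in the domain $\{|y|<L\}\setminus J$. The two-constants theorem (Ransford, 1995, Section 4.3) gives
\[
|V_n(y)|\le\big(\sup\nolimits_J|V_n|\big)^{1-\omega_L(y)}\big(C_Lr_0^{-n}\big)^{\omega_L(y)} .
\]
As $L\to\infty$, $\omega_L\to0$ uniformly on compact sets. Hence $\limsup_n\sup_K|V_n|^{1/n}\le1$ for every compact $K\subset\mathbb C$.

So \eqref{eq:V} at $\tau=\tau_0$ extends holomorphically to $(q,y)\in\mathbb D\times\mathbb C$. The affine change of variable $w=\mm_{\tau_0}(\varphi(q),y)$ has a holomorphic inverse. Therefore $\partial_w\Gamma(w,\Sigma_{\tau_0}(\varphi(q)))$ extends to $(q,w)\in\mathbb D\times\mathbb C$. The same holds for $\partial_w\Psi$, because $\Gamma(w+\ell,\Sigma)-\Gamma(w,\Sigma)=\ell\,\Psi(w,\Sigma)$.

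By the identity theorem, the Fourier coefficients of this last extension on $w\in[0,\ell]$ are
\[
\ii\xi_k\hat\psi_k\exp\big(-\xi_k^2\Sigma_{\tau_0}(\varphi(q))/2\big)\qquad\text{for every }q\in\mathbb D .
\]
For fixed $q$ they are bounded in $k$. Choosing $\varphi(q)=z_0$ gives $|\hat\psi_k|\le Ce^{-\delta k^2}$ for some $\delta>0$. Then $\psi$ agrees almost everywhere with an entire function, which is a contradiction.
\end{proof}

Part (iii) applies when Agent 1 starts from the myopic holding rounded down to a whole unit, $\mu_1^0=\lfloor y/(\gamma_1b)\rfloor$, and Agent 2 starts from an affine policy. It also applies to $\pi^0=\pi^*$ and $\psi=\alpha/(2+\cos y)$ for any $\alpha\ne0$. Thus the restriction to affine initial policies in Guo et al.\ (2025) cannot simply be dropped.

\begin{corollary}
In every Gaussian market with $\rho\neq0$, $T_\kappa^*=O(1-\kappa)$ as $\kappa\to1$. If $\iota>\eta|\rho|v$, then alternating runs from $\mathcal P^2$ converge for all $T$ and $\kappa$, whereas for each $T$ the simultaneous runs in Theorem \ref{thm:gauss}(iii) diverge once $\kappa$ is close enough to $1$.
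\end{corollary}

\begin{proof}
As $\kappa\to1$, the disc $(1-\kappa)(\iota+vD_\kappa)$ tends to the disc with centre $-\rho v$ and radius $|\rho|v$. The latter is tangent to the imaginary axis at $0$, so it has an interior point with $a_2>0$ and $a_1<x_*a_2$. By \eqref{eq:firstmin}, $T^*_\kappa\le3\pi(1-\kappa)/(4a_2)$ for $\kappa$ near $1$. Also $\Delta_\kappa\to-(\eta|\rho|+\rho)v<0$, while $\Delta_0=\iota-\eta|\rho|v$. Now apply Theorem \ref{thm:gauss}.
\end{proof}

\section{Algorithm design}\label{sec:alg}

The singularities that cause divergence lie off the real segment $[-|\rho|,|\rho|]$. They can be avoided by a conformal change of the generating variable, a classical device in the summation of divergent series (see Hardy, 1949). We choose a map with nonnegative coefficients, so that the result is an average of past exposures.

For $N\ge2$, let $\delta=N^{-1/2}$ and
\[
\ell_N(s)=\frac{\log(1-(1-\delta)s)}{\log\delta},\qquad
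p_{N,n}=[s^N]\,\frac{\ell_N(s)^n(1-\ell_N(s))}{1-s},
\]
where $[s^N]$ denotes the coefficient of $s^N$. The function $\ell_N$ generates the logarithmic distribution on $\{1,2,\dots\}$. If $R_n$ is a sum of $n$ independent variables with this law, then $p_{N,n}=\mathbb P(R_n\le N<R_{n+1})$. Hence $p_{N,0},\dots,p_{N,N}$ are nonnegative and sum to one. They do not depend on the market or on the agents.

The algorithm performs $N$ rounds in either order. Each agent then adopts the exposure
\[
\overline\pi_i^N=\sum_{n=0}^Np_{N,n}\,\pi_i^n,
\]
together with the exploration term in \eqref{eq:update}.

\begin{theorem}\label{thm:average}
Assume either that $(\mathrm N_c)$ holds with $c>\rho^2/2$ and $\pi^0\in\W^2$, or that the market is Gaussian, $T$ is arbitrary and $\pi^0\in\mathcal P^2$. Then, in both orders and for every $J$,
\[
\|\overline\pi^N-\pi^*\|_J=O\big(e^{-\sqrt N/3}\big).
\]
\end{theorem}

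\begin{proof}
Let $\eps^n=\pi^n-\pi^*$. The functions $H(z)\eps^0_i$ are holomorphic near $[-|\rho|,|\rho|]$. In the first case this is Proposition \ref{prop:holo}. In the second, $\Sigma_\tau(z)>0$ for real $z$, so the proof of Theorem \ref{thm:gauss}(ii) applies near that segment. By Lemma \ref{lem:gen}(ii), $E$ is holomorphic and bounded on a neighbourhood $\mathcal O$ of $[0,1]$.

For $|s|\le1+\delta/2$, the number $1-(1-\delta)s$ has positive real part and modulus in $[\delta/2,2]$. Thus $\ell_N(s)$ lies within $(\pi/2+\log2)/|\log\delta|$ of $[0,1]$, and so lies in $\mathcal O$ for large $N$. By the definition of the weights,
\[
\overline\pi^N-\pi^*=[s^N]\ E(\ell_N(s))\,\frac{1-\ell_N(s)}{1-s}.
\]
The singularity at $s=1$ is removable. Cauchy's estimate on the circle $|s|=1+\delta/2$ bounds the norm of the right side by $C\delta^{-1}(1+\delta/2)^{-N}=O(\sqrt Ne^{-\sqrt N/2})$.
\end{proof}

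Theorem \ref{thm:average} covers every divergent run in Theorems \ref{thm:general} and \ref{thm:gauss}. It assumes exact policy evaluation. Since the average cancels large terms, it may be sensitive to evaluation errors.

\section{Numerical results}\label{sec:num}

We evaluate the formulas above for the parameters that Guo et al.\ (2025) take from Wachter (2002): $\rho=-0.93$, $\iota=0.27$ and $v=0.065$. No simulation is involved. Here $\Delta_\nu\approx0.207315-0.20955\,\nu$, and Table \ref{tab} lists the thresholds.

\begin{table}[ht]
\centering
\caption{Thresholds in the calibrated market}\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
Order & $(k_1,k_2)$ & $c_\nu/\rho^2$ & $\Delta_\nu$ & $T_\nu^*$\\ \hline
Alternating & any & $1$ & $0.2073$ & $\infty$\\
Simultaneous & $(0.1,0.05)$ & $1.28$ & $0.1925$ & $\infty$\\
Simultaneous & $(0.5,0.5)$ & $7.33$ & $0.1025$ & $\infty$\\
Simultaneous & $(0.9,0.9)$ & $268$ & $0.0187$ & $\infty$\\
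Simultaneous & $(0.99,0.99)$ & $2.89\times10^4$ & $-0.00014$ & $<1.53$\\ \hline
\end{tabular}
\end{table}

For the last row, the disc $\iota+vD_\kappa$ has centre $6.25455$ and radius $6.045$. It contains $a=0.415+1.55\,\ii$, for which $a_1/a_2<x_*$, so \eqref{eq:firstmin} gives the stated bound. We draw three conclusions.
\begin{itemize}
\item[(i)] With the sensitivities $(0.1,0.05)$ used by Guo et al.\ (2025), both orders converge from $\mathcal P^2$ at every horizon.
\item[(ii)] Simultaneous updating loses this property when $\kappa$ exceeds about $0.9893$. At $\kappa=0.99$ the critical horizon is already below two years. Alternating updating keeps the property for every $\kappa$.
\item[(iii)] The sign of the correlation matters only in the simultaneous order. For $\rho=+0.93$, the critical competition level falls to about $0.6274$.
\end{itemize}

\section{Conclusion}\label{sec:con}

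This paper shows that the order of updates can decide whether two mean-variance competitors learn their equilibrium. Taking turns gives the thresholds of a lone learner. Moving together enlarges the disc of correlations on which policy evaluation must be analytic. This yields the optimal exponential moment condition in the general market and the exact critical horizon in the Gaussian one. A fixed weighted average of the iterates restores convergence above Novikov's constant.

We have not settled the boundary cases $c=c_\nu$ and $T=T^*_\nu$, nor the case $\Delta_\nu=0$ with $T>T^*_\nu$. The behaviour of the averaged iteration under sampled policy evaluation also remains open.

\end{document}
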